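\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fw}{\textnormal{\texttt{FW}}}
\newcommand{\afw}{\textnormal{\texttt{AFW}}}
\newcommand{\bpfw}{\textnormal{\texttt{BPFW}}}
\newcommand{\lmo}{\textnormal{\texttt{LMO}}}
\newcommand{\PM}{\textnormal{\texttt{PM}}}
\newcommand{\spm}{\textnormal{\texttt{SPM}}}
\newcommand{\spc}{\textnormal{\texttt{SPC}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
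\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Pivoting Below Carath\'eodory's Bound:\\ Frank-Wolfe Algorithms with a Hard Cap on the Active Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pivoting framework of Wirth, Besan\c{c}on, and Pokutta runs Frank-Wolfe (\fw) algorithms over a set $\cC$ with at most $\dim(\cC)+1$ active vertices. We determine what can be achieved when every iterate must be a convex combination of at most $k$ vertices, for any smaller $k$. Our soft pivoting meta algorithm (\spm) pivots along approximate affine dependencies. Let $\sigma_m$ be the largest value of the least singular value of a simplex spanned by $m+1$ vertices. For $L$-smooth convex objectives and any $m\le k$, \fw{} modified with \spm{} retains its usual convergence bound up to the additive term $L\sigma_m^2/(k-m+1)$. No method that calls the oracle only at gradients of such iterates can guarantee less than $L\sigma_m^2/(k-m+2)$. On polytopes and under quadratic growth, the additive term vanishes once $k$ exceeds the dimension of the optimal face by a condition number. The away-step and blended pairwise variants then converge linearly while obeying the cap from the first iteration on, without strict complementarity. For strongly convex objectives minimized at a vertex, we locate the smallest cap that guarantees convergence to within five vertices.
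\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the problem
\begin{equation}\label{eq:opt}\tag{OPT}
\min_{x\in\cC}f(x),
\end{equation}
in which $f$ is convex and $L$-smooth and $\cC$ is the closed convex hull of a compact set $\cV$ of diameter $\delta>0$. The \emph{Frank-Wolfe algorithm} (\fw) \citep{fw56} accesses $\cC$ through a \emph{linear minimization oracle} (\lmo), which returns elements of $\cV$, called vertices. Its iterates are convex combinations of these vertices, as are those of the \emph{away-step} variant (\afw) \citep{lj15} and the \emph{blended pairwise} variant (\bpfw) \citep{ttp22}. The vertices with positive weight at iteration $t$ form the \emph{active set} $\cS^{(t)}$. Its size is the number of features of a sparse model or the number of nodes of a quadrature rule, and it governs the memory consumption of the algorithm.

\citet{wbp25} control this size with their \emph{pivoting meta algorithm} (\PM), which removes affine dependencies from the active set; see also \citet{bs17} and \citet{zgu18}. They prove two bounds. The Carath\'eodory bound $|\cS^{(t)}|\le\dim(\cC)+1$ holds throughout. The bound $|\cS^{(t)}|\le\dim(\cC^*)+1$ holds once the iterates have settled on an optimal face $\cC^*$, as in \citet{brz20}. The first bound says nothing when the dimension exceeds the number of iterations. The second says nothing about the peak that the active set reaches before the face is identified. This suggests the following question.

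\begin{quote}
\emph{Suppose that at most $k\le\dim(\cC)$ vertices may be active in any iterate. How accurately can a Frank-Wolfe algorithm solve \eqref{eq:opt}, and how large must $k$ be for the cap to cost no accuracy at all?}
\end{quote}

Below Carath\'eodory's bound there may be no dependency to remove, so that deleting a vertex moves the iterate. The error of a single compression is the subject of approximate Carath\'eodory theorems \citep{pisier81,makovoz96,cp23,tinarrage26}, but these do not answer the question. If each step is followed by a compression that may raise $f$ by $\phi$, the usual recursion for the primal gap becomes $h'\le h-h^2/(2L\delta^2)+\phi$, which stalls at $\sqrt{2L\delta^2\phi}$ rather than at $\phi$. Moreover, a cap restricts the points at which the oracle is called. We will see that it can prevent convergence even when the minimizer is a single vertex.

\subsection{Contributions}
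We write the cap as $k=m+q-1$ with integers $m,q\ge1$. The answer depends on one geometric quantity $\sigma_m$ (Definition~\ref{def:sigma}), which decreases from $\sigma_1=\delta/\sqrt2$ to $\sigma_{\dim(\cC)+1}=0$.

\paragraph{Convergence under any cap}
We introduce the \emph{soft pivoting meta algorithm} (\spm). Its cleanup step is deterministic, calls no \lmo, and needs no constants of the problem. Applied to \fw, it guarantees for all $t\ge1$ that
\[
|\cS^{(t)}|\le k\qquad\text{and}\qquad f(x^{(t)})-\min_\cC f\le\frac{2L\delta^2}{t+2}+\frac{L\sigma_m^2}{q}
\]
(Theorem~\ref{thm:fw}). A similar bound holds for \afw{} and \bpfw{} (Theorem~\ref{thm:sub}). The choice $m=\dim(\cC)+1$, $q=1$ recovers the guarantee of \PM.

\paragraph{The peak size of the active set}
Let $\cC$ be a polytope, let $f$ have quadratic growth $\mu$, and let the optimal face have dimension $d$ and facial distance $\omega_*$. Put $\kappa_m=L\sigma_m^2/(\mu\omega_*^2)$. With $k=d+O(m+\kappa_m)$, \afw{} and \bpfw{} modified with \spm{} converge to the optimal value at a linear rate of the same order as without a cap (Theorem~\ref{thm:lin}). For strongly convex $f$, a different base step converges linearly for every $k>d+2m+2+\kappa_m$ (Theorem~\ref{thm:sharp}).

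\paragraph{Matching lower bounds}
Both results are sharp, including their leading constants, among methods that call the \lmo{} at gradients of combinations of $k$ known vertices. Such methods cannot guarantee an error below $L\sigma_m^2/(q+1)$, and they can fail to converge whenever $k<\kappa_m+m-2$ (Theorem~\ref{thm:lower}). On each individual polytope, our error term is also optimal among all algorithms with sparse output, up to a constant factor in the error and a factor $O(\log|\cV|)$ in the cap (Proposition~\ref{prop:every}).

\medskip
The paper is theoretical and assumes exact arithmetic. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
The set $\cV$ lies in a real Hilbert space, whose dimension may be infinite until Section~\ref{sec:face}. For a finitely supported $u\in\R^\cV$, we write $Vu=\sum_vu_vv$ and denote the positive part by $u_+$. A \emph{weight vector} is a finitely supported $\alpha\in\R_{\ge0}^\cV$. The vertices in $\supp(\alpha)$ are \emph{active}, $\Delta_\cV$ is the set of weight vectors of sum one, and $e_v$ is the unit weight on $v$. The function $f$ is convex and differentiable, and
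\[
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y\in\cC.
\]
We write $h(x)=f(x)-\min_\cC f$ and $h^{(t)}=h(x^{(t)})$.

\begin{definition}[Thickness]\label{def:sigma}
For a finite $U\subseteq\cV$ with $|U|\ge2$, let
\[
\sigma(U)=\min\Big\{\|Vu\|\ \Big|\ u\in\R^U,\ \textstyle\sum_vu_v=0,\ \|u\|_2=1\Big\}.
\]
The \emph{$m$th thickness} of $\cV$ is $\sigma_m=\sup\{\sigma(U)\mid U\subseteq\cV,\ |U|=m+1\}$, with $\sigma_m=0$ if $|\cV|\le m$.
\end{definition}

A minimizing $u$ is a least eigenvector of the Gram matrix of $U$, compressed to the vectors of sum zero. The sequence $\sigma_m$ is nonincreasing, $\sigma_1=\delta/\sqrt2$, and $\sigma_m=0$ exactly when $m>\dim(\cC)$. It is small when $\cV$ is close to a flat of low dimension.

\begin{lemma}[Thickness and width]\label{lem:width}
If $\cV$ lies within distance $w$ of an affine subspace of dimension $j$, then $\sigma_{2j+1}\le\sqrt2\,w$.
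\end{lemma}

From now on, we fix $m,q\ge1$ and put
\[
k=m+q-1,\qquad\bar\gamma=L\sigma_m^2,\qquad\phi=\bar\gamma/q .
\]

\section{Base algorithms and the potential}\label{sec:base}

\subsection{Base algorithms}
A \emph{base step} maps $\alpha\in\Delta_\cV$ to some $\beta\in\Delta_\cV$ with at most one new active vertex. This is the convex-combination update of \citet{wbp25}. Let $x=V\alpha$. Let $v$ minimize $\ip{\nabla f(x)}{\cdot}$ over $\cV$, and let $a$ and $z$ respectively maximize and minimize it over $\supp(\alpha)$. The standard steps are $\beta=\alpha+\eta w$ with $0\le\eta\le\eta_{\max}$, where
\[
\begin{array}{lll}
\text{\fw{} step:}& w=e_v-\alpha,&\eta_{\max}=1,\\
\text{away step:}& w=\alpha-e_a,&\eta_{\max}=\alpha_a/(1-\alpha_a),\\
\text{local pairwise step:}& w=e_z-e_a,&\eta_{\max}=\alpha_a.
\end{array}
\]
The \emph{slope} of a step is $g=-\ip{\nabla f(x)}{Vw}$. We run \fw{} with $\eta=2/(t+2)$. \afw{} takes whichever of the \fw{} step and the away step has the larger slope, and \bpfw{} does the same with the local pairwise step in place of the away step. We run both with the short step $\eta=\min\{\eta_{\max},g/(L\|Vw\|^2)\}$, and with $\eta=0$ if $g=0$. An away or local pairwise step with $\eta=\eta_{\max}$ is a \emph{drop step}. The following facts are standard \citep{lj15,ttp22}.

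\begin{lemma}[Progress of \afw{} and \bpfw]\label{lem:base}
Every step of \afw{} or \bpfw{} satisfies
\[
g\ge\max\{h(x),\tfrac12\ip{\nabla f(x)}{a-v}\},\qquad h(V\beta)\le h(x)-\tfrac12\eta g,\qquad\|(\beta-\alpha)_+\|_1\le\eta.
\]
Unless it is a drop step, $\eta\ge\min\{1,g/(L\delta^2)\}$. If the algorithm starts at a vertex, at most $t/2$ of its first $t$ steps are drop steps, even if the active vertices are reweighted or deleted between steps.
\end{lemma}

\subsection{The potential}
We measure how far a weight vector $\alpha$ is from having only $q$ active vertices. For $s\ge0$, let
\[
\psi_\alpha(s)=\sum_v\min\{\alpha_v,s\}-qs .
\]
This function is concave and vanishes at $0$. If $|\supp(\alpha)|\le q$, then $\psi_\alpha\le0$, and we set $\lambda(\alpha)=0$. Otherwise $\psi_\alpha$ has a unique positive zero $\lambda(\alpha)$; it is positive on $(0,\lambda(\alpha))$ and negative beyond.

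\begin{definition}[Heavy vertices and potential]
An active vertex $v$ is \emph{heavy} if $\alpha_v\ge\lambda(\alpha)$ and \emph{light} otherwise. The \emph{potential} of $\alpha$ is
\[
P(\alpha)=\int_0^\infty\max\{\psi_\alpha(s),0\}\,ds=\int_0^{\lambda(\alpha)}\psi_\alpha(s)\,ds .
\]
\end{definition}

If $|\supp(\alpha)|>q$, the equation $\psi_\alpha(\lambda(\alpha))=0$ shows that at most $q-1$ vertices are heavy.

\begin{lemma}[Properties of the potential]\label{lem:P}
Let $\alpha$ and $\beta$ be weight vectors.
\begin{enumerate}
\item\label{P:hom} $P(c\alpha)=c^2P(\alpha)$ for all $c\ge0$.
\item\label{P:mass} If $J\subseteq\cV$, $|J|<q$, and $\sum_{v\notin J}\alpha_v\le\rho$, then $\lambda(\alpha)\le\frac{\rho}{q-|J|}$ and $P(\alpha)\le\frac{\rho^2}{2(q-|J|)}$. In particular, $\lambda\le1/q$ and $P\le1/(2q)$ on $\Delta_\cV$.
\item\label{P:lip} $P(\beta)\le P(\alpha)+\lambda(\beta)\,\|(\beta-\alpha)_+\|_1$.
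\item\label{P:heavy} If $\beta$ differs from $\alpha$ only on heavy vertices of $\alpha$, then $P(\beta)\le P(\alpha)$.
\item\label{P:light} Suppose that $\beta$ differs from $\alpha$ only on light vertices of $\alpha$, is at most $\lambda(\alpha)$ on these, and has the same sum as $\alpha$. Then $P(\beta)+\frac12\|\beta\|_2^2=P(\alpha)+\frac12\|\alpha\|_2^2$. If also $\supp(\beta)=\supp(\alpha)$, then $\lambda(\beta)=\lambda(\alpha)$.
\end{enumerate}
\end{lemma}

\section{The soft pivoting meta algorithm}\label{sec:spm}
\spm{} (Algorithm~\ref{alg:spm}) follows each base step by the \emph{soft pivot cleanup} (\spc, Algorithm~\ref{alg:spc}). A soft pivot selects $m+1$ light vertices and shifts weight among them in the direction that moves the iterate least, until one of them is deleted or becomes heavy. Along this direction, $f$ has curvature at most $\bar\gamma$ and $P$ has curvature exactly $-1$. Hence $f+\bar\gamma P$ is concave there, and one of the two orientations does not increase it. A base step of size $\eta$, on the other hand, raises $P$ by at most $\eta/q$. The amortized cost of the cap is therefore $\eta\phi$ per step instead of $\phi$. Since $\bar\gamma$ is unknown, \spc{} uses the largest curvature $\gamma$ that it has observed.

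\begin{algorithm}[t]
\caption{Soft pivoting meta algorithm (\spm)}\label{alg:spm}
\KwIn{$x^{(0)}\in\cV$, integers $m,q\ge1$, and a base algorithm.}
$\alpha^{(0)}\gets e_{x^{(0)}}$, \ $\gamma^{(0)}\gets0$, \ $\cS^{(0)}\gets\{x^{(0)}\}$\;
\For{$t=0,1,\dots$}{
 $\beta^{(t)}\gets$ result of the base step at $\alpha^{(t)}$\;
 $(\alpha^{(t+1)},\gamma^{(t+1)})\gets\spc(\beta^{(t)},\gamma^{(t)})$\;
 $x^{(t+1)}\gets V\alpha^{(t+1)}$, \ $\cS^{(t+1)}\gets\supp(\alpha^{(t+1)})$\;
}
\end{algorithm}

\begin{algorithm}[t]
\caption{Soft pivot cleanup (\spc)}\label{alg:spc}
\KwIn{$\alpha\in\Delta_\cV$ and $\gamma\ge0$.}
\While{the heavy vertices of $\alpha$ are affinely dependent or more than $m$ vertices are light}{
 \eIf{the heavy vertices are affinely dependent}{
  choose $u\ne0$ supported on them with $\sum_vu_v=0$ and $Vu=0$ \tcp*{exact pivot}
  $\alpha\gets\alpha+\theta u$ for the largest $\theta$ with $\alpha+\theta u\ge0$\;
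 }{
  choose a set $U$ of $m+1$ light vertices and $u$ attaining $\sigma(U)$ \tcp*{soft pivot}
  $[\theta_-,\theta_+]\gets\{\theta\mid0\le\alpha_v+\theta u_v\le\lambda(\alpha)\text{ for all }v\in U\}$\;
  $\alpha^\pm\gets\alpha+\theta_\pm u$, \ $\pi\gets-\theta_-/(\theta_+-\theta_-)$\;
  $\gamma\gets\max\big\{\gamma,\ 2\,[\pi f(V\alpha^+)+(1-\pi)f(V\alpha^-)-f(V\alpha)]/|\theta_-\theta_+|\big\}$\label{line:gamma}\;
  $\alpha\gets$ a minimizer of $f(V\alpha')-\frac\gamma2\|\alpha'\|_2^2$ over $\alpha'\in\{\alpha^+,\alpha^-\}$\;
 }
}
\Return{$(\alpha,\gamma)$}
\end{algorithm}

\begin{proposition}[Properties of \spc]\label{prop:spc}
Run \spc{} with $0\le\gamma\le\bar\gamma$.
\begin{enumerate}
\item Each pivot $(\alpha,\gamma)\mapsto(\alpha',\gamma')$ satisfies $\alpha'\in\Delta_\cV$, $\supp(\alpha')\subseteq\supp(\alpha)$, $\gamma\le\gamma'\le\bar\gamma$, and
\begin{equation}\label{eq:pivot}
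h(V\alpha')+\gamma'P(\alpha')\le h(V\alpha)+\gamma'P(\alpha).
\end{equation}
\item \spc{} terminates. If it deletes $j$ vertices, it performs fewer than $q(j+1)$ pivots.
\item The output has at most $k$ active vertices. At most $m$ of them are light, and the others are affinely independent.
\end{enumerate}
\end{proposition}

Thus $|\cS^{(t)}|\le k$ for every base algorithm and every $t$. As with \PM, one further vertex is held during the cleanup. The first $T$ iterations delete at most $T$ vertices and hence use at most $2qT$ pivots. A pivot requires a rank computation and at most one least eigenvector, both for submatrices of the Gram matrix of the active set, and at most three values of $f$.

\begin{theorem}[\fw{} under a cap]\label{thm:fw}
For \fw{} modified with \spm{} and all $t\ge1$,
\[
h^{(t)}\le\frac{2L\delta^2}{t+2}+\frac{\gamma^{(t)}}q\le\frac{2L\delta^2}{t+2}+\frac{L\sigma_m^2}{q}.
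\]
\end{theorem}

The term $\gamma^{(t)}/q$ is known at run time, so the algorithm certifies its own loss due to the cap.

\begin{theorem}[\afw{} and \bpfw{} under a cap]\label{thm:sub}
For \afw{} or \bpfw{} modified with \spm{} and all $t\ge1$, we have $h^{(t)}\le8L\delta^2/t+5L\sigma_m^2/q$.
\end{theorem}

Taking $m=2j+1$ and $q=j+1$ in Theorem~\ref{thm:fw} and applying Lemma~\ref{lem:width} gives the following.

\begin{corollary}[Nearly flat feasible regions]\label{cor:width}
If $\cV$ lies within distance $w$ of an affine subspace of dimension $j$, then \fw{} modified with \spm{} attains $h^{(t)}\le2L\delta^2/(t+2)+2Lw^2/(j+1)$ for all $t\ge1$ with at most $3j+1$ active vertices. The subspace need not be known.
\end{corollary}

For example, if $\cV$ has Kolmogorov widths $O(j^{-b})$, the cost of the cap is $O(Lk^{-1-2b})$, even in infinite dimension.

\subsection{Comparison to earlier methods}
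Restricted simplicial decomposition \citep{hlv85} limits the number of stored vertices but also keeps a previous iterate. Decomposition-invariant methods \citep{gm16,garber26} use additional access to the polytope to dispense with the active set. In neither case is the iterate available as a combination of $k$ vertices. The truncation step of \citet{rsw15} is closer to ours. It deletes atoms as long as a fraction of the progress of the last step survives, and so does not enforce a prescribed cap. For coordinate sparsity, methods with a fixed support size are well understood \citep{ssz10}, and $O(sL/\mu)$ coordinates suffice to compete with $s$-sparse vectors \citep{lb20,as21}. Section~\ref{sec:face} gives a counterpart for arbitrary polytopes accessed through an \lmo. Sparse positive quadrature rules are constructed by \citet{hol22} and \citet{nsu26}. These works approximate a given measure, and we make no new claim about the existence of such approximations.

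The ingredients of \spc{} also have precedents. Moving along a null direction until a weight reaches one of two bounds is the cube method of \citet{dt04}. Directions of small singular value are used in discrepancy minimization \citep{larsen19}, and $\lambda(\alpha)$ is the threshold of variance-optimal sampling \citep{cdklt11}. The quantity $2P(\alpha)+\|\alpha\|_2^2$ is the squared $q$-support norm of \citet{afs12}. Offsetting the curvature of a loss by a concave penalty is the idea behind the penalty of \citet{zhang10}.

\section{Peak active set size results}\label{sec:face}
In this section, $\cC\subseteq\R^n$ is a polytope with vertex set $\cV$. The set $X^*$ of minimizers lies in a face $\cC^*$ of dimension $d$, and $f$ has \emph{quadratic growth}: $h(x)\ge\frac\mu2\dist(x,X^*)^2$ on $\cC$ for some $\mu>0$. This holds in particular if $f$ is $\mu$-strongly convex. The \emph{facial distance} of $\cC^*$ \citep{pr19,wpp24} is
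\[
\omega_*=\min\{\dist(G,\conv(\cV\setminus G))\mid G\text{ a nonempty face of }\cC^*,\ G\ne\cC\}.
\]
It lies between the pyramidal width of $\cC$ and $\delta$. We put
\[
\kappa_m=\frac{L\sigma_m^2}{\mu\omega_*^2},\qquad r=q-d-m-2,\qquad\text{so that}\qquad k=d+2m+1+r.
\]
Without a cap, \afw{} and \bpfw{} reduce the primal gap by a factor $\varepsilon$ in $O((1+\kappa_1)\log(1/\varepsilon))$ iterations \citep{pr19,wpp24}. The best bound on their peak active set size that we know of is the minimum of this count and, with \PM, of $\dim(\cC)+1$. We obtain a bound in which neither $\varepsilon$ nor $\dim(\cC)$ appears. The reason is that the exact pivots limit the number of active vertices in $\cC^*$, which forces the threshold $\lambda$ to shrink with the distance to $X^*$.

\begin{theorem}[Linear convergence under a cap]\label{thm:lin}
If $r\ge\max\{1,16\kappa_m\}$, then \afw{} and \bpfw{} modified with \spm{} satisfy, for all $t\ge0$, $|\cS^{(t)}|\le k$ and
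\[
h^{(t)}\le \mathrm e\,h^{(0)}\exp\Big(-\frac t{16}\min\Big\{1,\frac{\mu\omega_*^2}{8L\delta^2}\Big\}\Big).
\]
\end{theorem}

The algorithm does not use $d$, $\mu$, or $\omega_*$. If the cap is too small for Theorem~\ref{thm:lin}, then Theorem~\ref{thm:sub} still applies to the same run.

As an example, let $\cC$ be the unit $\ell_1$-ball, and let the minimizer be unique, lie on the boundary, and have $s$ nonzero entries. Then $d=s-1$. The sign vector of a face $G$ of $\cC^*$ has inner product $1$ with $G$ and at most $0$ with the other vertices, so $\omega_*\ge1/\sqrt s$. Any three vertices include two orthogonal ones, so $\sigma_2\le1$. Hence $k=s+4+\lceil16sL/\mu\rceil$ suffices in every dimension.

To remove the constant $16$, we use a base step built on the local oracle of \citet{gh16}. Fix $\tau\in(0,1)$. For $x=V\alpha$ and $\eta\ge0$, let
\begin{equation}\label{eq:ell}
\ell(\eta)=\max\{\ip{\nabla f(x)}{x-V\beta}\mid\beta\in\Delta_\cV,\ \|(\beta-\alpha)_+\|_1\le\eta\}.
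\end{equation}
A maximizer is obtained by removing mass $\min\{\eta,1\}$ from the active vertices, in decreasing order of $\ip{\nabla f(x)}{\cdot}$, and placing it on the vertex returned by the \lmo. The function $\ell$ is concave and piecewise linear, and one \lmo{} call determines it. The \emph{transfer step} returns this maximizer for the $\eta\ge0$ that maximizes $\ell(\eta)-L\delta^2\eta^2/(2\tau)$.

\begin{theorem}[Linear convergence at the sharp threshold]\label{thm:sharp}
Let $f$ be $\mu$-strongly convex and $r\ge\max\{2,\kappa_m/(1-\tau)\}$. Then \spm{} with transfer steps satisfies, for all $t\ge0$, $|\cS^{(t)}|\le k$ and
\[
h^{(t)}\le \mathrm e\,h^{(0)}\exp\Big(-\frac{\tau^2\mu\omega_*^2}{8L\delta^2}\,t\Big).
\]
A suitable $\tau$ exists whenever $k>d+2m+2+\kappa_m$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}
\begin{definition}[$k$-vertex method]
A \emph{$k$-vertex method} starts from a given vertex. It learns further vertices only by calling the \lmo{} on $\nabla f(y)$, where $y$ is a convex combination of at most $k$ known vertices. Its iterates are convex combinations of known vertices.
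\end{definition}

All capped algorithms above are $k$-vertex methods. Such a method may be randomized, increase $f$, know $f$ completely, and remember every vertex it has seen. Methods that call the \lmo{} in other directions are not covered. The following construction refines the example of \citet{garber20}, in which the oracle withholds the optimal vertex of a simplex.

\begin{theorem}[Optimality of the error term and the threshold]\label{thm:lower}
Let $m,q\ge1$, $k=m+q-1$, $\kappa>q+1$, and $0<\zeta<\frac1{q+1}-\frac1{2\kappa}$. There are a simplex $\cC\subseteq\R^{k+2}$ with $\sigma_m=1$, a quadratic $f$ with $L=\mu=1$, and a starting vertex such that the following hold.
\begin{enumerate}
\item The minimizer is a vertex and satisfies strict complementarity, and $\kappa_m=\kappa$.
\item Every iterate $x$ of every $k$-vertex method satisfies $h(x)\ge\zeta$.
\end{enumerate}
\end{theorem}

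Letting $\kappa\to\infty$ and comparing with Theorem~\ref{thm:fw} gives the first part of the next corollary. Taking $m=1$ and $d=0$ and comparing with Theorem~\ref{thm:sharp} gives the second.

\begin{corollary}[The cost of a cap]
The smallest limiting error that a $k$-vertex method can guarantee in terms of $L$ and $\sigma_m$ lies between
\[
\frac{L\sigma_m^2}{k-m+2}\qquad\text{and}\qquad\frac{L\sigma_m^2}{k-m+1}.
\]
For strongly convex objectives minimized at a vertex of a polytope, with $\kappa_1=L\delta^2/(2\mu\omega_*^2)$, linear convergence can be guaranteed if $k>\kappa_1+4$, and convergence cannot be guaranteed if $k<\kappa_1-1$.
\end{corollary}

Finally, $\sigma_m$ is relevant on every polytope and for every algorithm. The proof is a volume comparison in the spirit of \citet{vijaykumar22}.

\begin{proposition}[Near-optimality on every polytope]\label{prop:every}
Let $\cC$ be a polytope with vertex set $\cV$, and let $j\ge1$ satisfy $j\log_2|\cV|\le m$. There is $p\in\cC$ such that, for $f(x)=\frac L2\|x-p\|^2$, every convex combination $x$ of at most $j$ vertices has $h(x)\ge L\sigma_m^2/(80000\,m)$.
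\end{proposition}

With $q=m=\lceil j\log_2|\cV|\rceil$, the error term of Theorem~\ref{thm:fw} is thus within a constant factor of the worst-case error of the best combination of $j$ vertices of the same polytope.

\appendix
\section{Missing proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $\Pi$ be the orthogonal projection onto the affine subspace and let $|U|=2j+2$. The vectors $u\in\R^U$ with $\sum_vu_v=0$ and $\sum_vu_v\Pi v=0$ form a space of dimension at least $j+1$. Let $u^1,\dots,u^{j+1}$ be orthonormal in it. Then $Vu^i=\sum_vu^i_v(v-\Pi v)$, and Bessel's inequality gives
\[
\sum_i\|Vu^i\|^2\le\sum_{v\in U}\|v-\Pi v\|^2\le(2j+2)w^2.
\]
Hence $\sigma(U)^2\le2w^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
By convexity, the slope $\ip{\nabla f(x)}{x-v}$ of the \fw{} step is at least $h(x)$. The competing step has slope at least $\ip{\nabla f(x)}{a-x}$ in both algorithms, so the two slopes sum to at least $\ip{\nabla f(x)}{a-v}$. This gives the bound on $g$. Smoothness and $L\eta\|Vw\|^2\le g$ give the bound on $h(V\beta)$. All three directions satisfy $\|w_+\|_1\le1$ and $\|Vw\|\le\delta$, which gives the bounds on $\|(\beta-\alpha)_+\|_1$ and on $\eta$. Finally, each drop step deletes a vertex, only \fw{} steps add one, and the active set is never empty. So there are no more drop steps than \fw{} steps.
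\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:P}]
\ref{P:hom}. This follows from $\psi_{c\alpha}(cs)=c\,\psi_\alpha(s)$.

\ref{P:mass}. We have $\psi_\alpha(s)\le\rho-(q-|J|)s$. The right side vanishes at $\rho/(q-|J|)$, and the integral of its positive part is $\rho^2/(2(q-|J|))$.

\ref{P:lip}. Integrate $\psi_\beta\le\max\{\psi_\alpha,0\}+\|(\beta-\alpha)_+\|_1$ over $[0,\lambda(\beta)]$.

\ref{P:heavy}. Let $\lambda=\lambda(\alpha)$. If $\lambda=0$, then $|\supp(\beta)|\le|\supp(\alpha)|\le q$ and $P(\beta)=0$. Otherwise, let $B$ be the set of heavy vertices and
\[
\chi(s)=|B|s+\sum_{v\notin B}\min\{\alpha_v,s\}-qs .
\]
Then $\psi_\beta\le\chi$, and $\chi=\psi_\alpha$ on $[0,\lambda]$. Since $\chi$ is concave and vanishes at $0$ and $\lambda$, it is nonpositive beyond $\lambda$. Thus $P(\beta)\le\int_0^\lambda\psi_\alpha=P(\alpha)$.

\ref{P:light}. We may assume $\lambda=\lambda(\alpha)>0$, since otherwise $\beta=\alpha$. The hypotheses give $\psi_\beta(\lambda)=\psi_\alpha(\lambda)=0$. By concavity, $\psi_\beta$ is nonnegative on $[0,\lambda]$ and nonpositive beyond, so $P(\beta)=\int_0^\lambda\psi_\beta$. For $0\le b\le\lambda$, we have $\int_0^\lambda\min\{b,s\}\,ds=\lambda b-b^2/2$. Summing over the light vertices of $\alpha$, whose total weight is unchanged, yields $P(\beta)-P(\alpha)=\frac12\|\alpha\|_2^2-\frac12\|\beta\|_2^2$. If the supports agree, then $\psi_\beta$ has a unique positive zero, which must be $\lambda$.
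\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spc}]
Both kinds of pivot change only active weights, keep them nonnegative, and preserve their sum. An exact pivot preserves $V\alpha$ and $\gamma$, so \eqref{eq:pivot} follows from Lemma~\ref{lem:P}(\ref{P:heavy}).

In a soft pivot, $\theta_-<0<\theta_+$ because the vertices of $U$ are light. Let $\theta$ equal $\theta_+$ with probability $\pi$ and $\theta_-$ otherwise. Then $\mathbb E\theta=0$ and $\mathbb E\theta^2=|\theta_-\theta_+|$. Smoothness, $\|Vu\|\le\sigma_m$, and $\|u\|_2=1$ give
\[
\mathbb Ef(V(\alpha+\theta u))-f(V\alpha)\le\tfrac{\bar\gamma}2|\theta_-\theta_+|,\qquad\mathbb E\|\alpha+\theta u\|_2^2-\|\alpha\|_2^2=|\theta_-\theta_+|.
\]
By the first relation, $\gamma'\le\bar\gamma$. By the second and Line~\ref{line:gamma}, the expectation of $f(V\cdot)-\frac{\gamma'}2\|\cdot\|_2^2$ at $\alpha+\theta u$ is at most its value at $\alpha$. The same is then true of its value at the better endpoint $\alpha'$. By Lemma~\ref{lem:P}(\ref{P:light}), this is \eqref{eq:pivot}.

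A pivot that deletes no vertex is soft. It preserves $\lambda$ by Lemma~\ref{lem:P}(\ref{P:light}) and raises a light weight to $\lambda$, so it increases the number of heavy vertices. This number is at most $q-1$, so at most $q-1$ such pivots occur in a row. The total is therefore at most $j+(j+1)(q-1)<q(j+1)$.

At termination, either at most $q\le k$ vertices are active, or at most $q-1$ are heavy and at most $m$ are light. The remaining claims are the stopping condition.
\end{proof}

For the next two proofs, define
\[
E(\alpha,\gamma)=h(V\alpha)-\gamma\big(\tfrac1q-P(\alpha)\big),\qquad E_t=E(\alpha^{(t)},\gamma^{(t)}).
\]
Since $0\le P\le1/(2q)$ on $\Delta_\cV$, the function $E$ is nonincreasing in $\gamma$, and
\begin{equation}\label{eq:sandwich}
h(V\alpha)-\gamma/q\le E(\alpha,\gamma)\le h(V\alpha).
\end{equation}
By \eqref{eq:pivot}, each pivot satisfies $E(\alpha',\gamma')\le E(\alpha,\gamma')\le E(\alpha,\gamma)$. Consequently,
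\begin{equation}\label{eq:clean}
E_{t+1}\le E(\beta^{(t)},\gamma^{(t)}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
Let $\eta=2/(t+2)$, $\alpha=\alpha^{(t)}$, and $\beta=\beta^{(t)}=(1-\eta)\alpha+\eta e_v$. Smoothness and convexity give $h(V\beta)\le(1-\eta)h^{(t)}+L\delta^2\eta^2/2$. Lemma~\ref{lem:P}(\ref{P:hom})--(\ref{P:lip}) gives
\[
P(\beta)\le P((1-\eta)\alpha)+\eta/q\le(1-\eta)P(\alpha)+\eta/q,
\]
that is, $\frac1q-P(\beta)\ge(1-\eta)(\frac1q-P(\alpha))$. With \eqref{eq:clean}, we obtain
\[
E_{t+1}\le(1-\eta)E_t+L\delta^2\eta^2/2 .
\]
For $t=0$, we have $\eta=1$ and so $E_1\le L\delta^2/2\le2L\delta^2/3$. If $E_t\le2L\delta^2/(t+2)$, then
\[
E_{t+1}\le\frac{2L\delta^2(t+1)}{(t+2)^2}\le\frac{2L\delta^2}{t+3}.
\]
The theorem follows by induction and \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $g_i$ and $\eta_i$ be the slope and step size at iteration $i$. By \eqref{eq:clean}, Lemma~\ref{lem:base}, and Lemma~\ref{lem:P}(\ref{P:mass})--(\ref{P:lip}), we have $E_{i+1}\le E_i-\eta_ig_i/2+\eta_i\phi$. Hence
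\begin{equation}\label{eq:half}
E_{i+1}\le E_i-\eta_ig_i/4\qquad\text{if }g_i\ge4\phi.
\end{equation}
If $g_i<4\phi$, then $E_{i+1}\le h(V\beta^{(i)})\le h^{(i)}\le g_i<4\phi$. In either case, $E_i\le4\phi$ implies $E_{i+1}\le4\phi$.

Suppose that $E_t>4\phi$. Then $g_i\ge h^{(i)}\ge E_i>4\phi$ for all $i\le t$, so \eqref{eq:half} applies to all these steps. Step $0$ is an \fw{} step. It minimizes the quadratic upper bound on $h$ over $\eta\in[0,1]$, whose value at $\eta=1$ is at most $h^{(0)}-g_0+L\delta^2/2$. Thus $E_i\le E_1\le L\delta^2/2$ for $1\le i\le t$. If step $i$ with $1\le i<t$ is not a drop step, then
\[
E_{i+1}\le E_i-\tfrac14\min\{E_i,E_i^2/(L\delta^2)\}=E_i-E_i^2/(4L\delta^2),
\]
and so $1/E_{i+1}\ge1/E_i+1/(4L\delta^2)$. Also $1/E_1\ge1/(4L\delta^2)$. At least $t/2$ of the first $t$ steps are not drop steps, so $E_t\le8L\delta^2/t$.

We have shown $E_t\le\max\{4\phi,8L\delta^2/t\}$, and $h^{(t)}\le E_t+\phi$ by \eqref{eq:sandwich}.
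\end{proof}

The results of Section~\ref{sec:face} rest on two lemmas. The first is the argument of \citet{pr19}, included for completeness.

\begin{lemma}[Nearby representations]\label{lem:near}
For $\alpha\in\Delta_\cV$ and $x^*\in\cC^*$, there is $\alpha^*\in\Delta_\cV$ with $V\alpha^*=x^*$ and
\[
\|(\alpha-\alpha^*)_+\|_1=\|(\alpha^*-\alpha)_+\|_1\le\|V\alpha-x^*\|/\omega_*.
\]
In particular, the mass of $\alpha$ outside $\cC^*$ is at most $\|V\alpha-x^*\|/\omega_*$.
\end{lemma}
\begin{proof}
Among the representations of $x^*$, all of which are supported in the face $\cC^*$, let $\alpha^*$ maximize $\sum_v\min\{\alpha_v,\alpha^*_v\}$. Write this maximum as $1-D$, so that both norms in the statement equal $D$. Assume $D>0$, and put $y=V(\alpha-\alpha^*)_+/D$ and $z=V(\alpha^*-\alpha)_+/D$. Then $V\alpha-x^*=D(y-z)$, and the smallest face $G$ containing $z$ is a face of $\cC^*$.

Suppose that a vertex $v\in G$ has $\alpha_v>\alpha_v^*$. Since $z$ lies in the relative interior of $G$, it has a representation with positive weight on $v$. Substituting it into $x^*=V\min\{\alpha,\alpha^*\}+Dz$ contradicts the maximality of $\alpha^*$. Hence $y\in\conv(\cV\setminus G)$. In particular $G\ne\cC$, and $\|y-z\|\ge\omega_*$.
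\end{proof}

Let $H(\alpha,\gamma)=h(V\alpha)+\gamma P(\alpha)$ and $\nu=\mu\omega_*^2$, so that $\bar\gamma=\kappa_m\nu$.

\begin{lemma}[Localization]\label{lem:local}
Let $r\ge\max\{1,\kappa_m\}$ and consider a run of \spm{} with any base algorithm.
\begin{enumerate}
\item If a weight vector $\beta$ occurs in the run and has mass at most $\rho$ outside $\cC^*$, then $\lambda(\beta)\le\rho/r$.
\item If $H(\beta^{(i)},\gamma^{(i)})\le H(\alpha^{(i)},\gamma^{(i)})-c_ih^{(i)}$ with $c_i\ge0$ for all $i<t$, then $h^{(t)}\le\mathrm e\,h^{(0)}\exp(-\frac12\sum_{i<t}c_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:spc}, each $\alpha^{(i)}$ has at most $d+1$ heavy and at most $m$ light vertices in $\cC^*$. A base step adds at most one vertex, and pivots add none. So every $\beta$ occurring in the run has at most $d+m+2=q-r$ active vertices in $\cC^*$. Lemma~\ref{lem:P}(\ref{P:mass}) gives the first claim and $P(\beta)\le\rho^2/(2r)$.

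By Lemma~\ref{lem:near} and quadratic growth, we may take $\rho^2=2h(V\beta)/\nu$. Therefore
\begin{equation}\label{eq:Ph}
\bar\gamma P(\beta)\le\frac{\kappa_m}{r}\,h(V\beta)\le h(V\beta).
\end{equation}
Thus $h\le H\le2h$ throughout the run, and base step $i$ multiplies $H$ by at most $\exp(-c_i/2)$. By \eqref{eq:pivot}, a pivot satisfies $H(\alpha',\gamma')\le H(\alpha,\gamma)+(\gamma'-\gamma)P(\alpha)$. If $\bar\gamma=0$, it does not increase $H$. Otherwise, by \eqref{eq:Ph}, it multiplies $H$ by at most $\exp((\gamma'-\gamma)/\bar\gamma)$. The increments of $\gamma$ sum to at most $\bar\gamma$, so all pivots together contribute a factor of at most $\mathrm e$. Initially, $H=h^{(0)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Consider a base step from $\alpha$ to $\beta$, and let $x=V\alpha$ and $h=h(x)$. If $h=0$, the step changes nothing, so assume $h>0$. Put $\rho=\sqrt{2h/\nu}$, and let $x^*$ be a minimizer nearest to $x$. Then $\|x-x^*\|/\omega_*\le\rho$. With $\alpha^*$ from Lemma~\ref{lem:near},
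\[
\tfrac12\nu\rho^2=h\le\ip{\nabla f(x)}{V(\alpha-\alpha^*)}\le\rho\,\ip{\nabla f(x)}{a-v}\le2\rho g.
\]
So $g\ge\nu\rho/4$ and $g^2\ge\nu h/8$.

Since $h(V\beta)\le h$, Lemma~\ref{lem:near} also bounds the mass of $\beta$ outside $\cC^*$ by $\rho$. Lemma~\ref{lem:local} then gives $\bar\gamma\lambda(\beta)\le\kappa_m\nu\rho/r\le\nu\rho/16\le g/4$. By Lemma~\ref{lem:base} and Lemma~\ref{lem:P}(\ref{P:lip}),
\[
H(\beta,\gamma)-H(\alpha,\gamma)\le-\eta g/2+\eta\bar\gamma\lambda(\beta)\le-\eta g/4 .
\]
Unless the step is a drop step, $\eta g\ge\min\{g,g^2/(L\delta^2)\}\ge h\min\{1,\nu/(8L\delta^2)\}$. Apply Lemma~\ref{lem:local} with $c_i=0$ for the at most $t/2$ drop steps and $c_i=\frac14\min\{1,\nu/(8L\delta^2)\}$ for the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $M=L\delta^2/\tau$. Since $\mu\le L$ and $\omega_*\le\delta$, we have $\nu\le M$. Consider a transfer step of size $\eta$ from $\alpha$ to $\beta$. Let $x=V\alpha$, $h=h(x)$, and $\rho=\|x-x^*\|/\omega_*$, where $x^*$ is the minimizer. Lemma~\ref{lem:near}, \eqref{eq:ell}, and strong convexity give
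\begin{equation}\label{eq:ellrho}
\ell(\rho)\ge\ip{\nabla f(x)}{x-x^*}\ge h+\tfrac12\nu\rho^2\ge\nu\rho^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:three}
\ell(\eta)\ge M\eta^2,\qquad\ell(\eta)\ge\nu\rho\eta,\qquad\ell(\eta)\ge\nu h/M .
\end{equation}
Recall that $\ell$ is concave with $\ell(0)=0$ and that $\eta$ maximizes $\ell(\eta)-M\eta^2/2$.

For $0<s<1$, comparison with $s\eta$ gives $s\ell(\eta)-Ms^2\eta^2/2\le\ell(\eta)-M\eta^2/2$. Dividing by $1-s$ and letting $s\to1$ proves the first inequality. The second follows from the first if $\eta\ge\rho$, and from concavity and \eqref{eq:ellrho} if $\eta<\rho$. For the third, compare with $s\rho$, where $s=\nu/M\le1$:
\[
\ell(\eta)\ge\ell(s\rho)-\tfrac12Ms^2\rho^2\ge s\big(h+\tfrac12\nu\rho^2\big)-\tfrac12s\nu\rho^2=sh .
\]

We have $\|V\beta-x\|\le\eta\delta$, and the mass of $\beta$ outside $\cC^*$ is at most $\rho+\eta$. Smoothness, Lemma~\ref{lem:P}(\ref{P:lip}), and Lemma~\ref{lem:local} yield
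\[
H(\beta,\gamma)-H(\alpha,\gamma)\le-\ell(\eta)+\frac{L\delta^2\eta^2}2+\frac{\bar\gamma\rho\eta}r+\frac{\bar\gamma\eta^2}r .
\]
Here $L\delta^2=\tau M$. Moreover, $\bar\gamma/r\le(1-\tau)\nu$, and $\bar\gamma/r\le L\delta^2/4$ because $\sigma_m^2\le\delta^2/2$ and $r\ge2$. By \eqref{eq:three}, the right side is therefore at most
\[
\Big(-1+\frac\tau2+(1-\tau)+\frac\tau4\Big)\ell(\eta)=-\frac\tau4\,\ell(\eta)\le-\frac{\tau^2\nu}{4L\delta^2}\,h .
\]
Lemma~\ref{lem:local} gives the rate. Finally, if $k>d+2m+2+\kappa_m$, then the integer $r$ exceeds $\kappa_m+1$, so the hypothesis holds for all sufficiently small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\omega=\kappa^{-1/2}$. Choose $\xi$ with $\omega^2<\xi<1/(q+1)$ and $\xi-\omega^2/2\ge\zeta$. Then choose $R\ge1$ so large that
\[
c:=\big(q+1+(m-1)/R^2\big)^{-1}>\xi .
\]
Let $e_0,\dots,e_{k+1}$ be the standard basis of $\R^{k+2}$. Put $v_i=R_ie_i$ for $1\le i\le k+1$, where $R_i=1$ for $i\le q+1$ and $R_i=R$ for the remaining $m-1$ indices. Let $F=\conv\{v_1,\dots,v_{k+1}\}$ and $b=\sum_icR_i^{-2}v_i\in F$. Then $\ip bx=c$ for all $x\in F$. In particular, $\|b\|^2=c$ and $\|x\|^2\ge c$ on $F$. Define
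\[
v^*=b+\omega e_0,\qquad\cC=\conv(F\cup\{v^*\}),\qquad f(x)=\tfrac12\|x-(\xi/\omega)e_0\|^2,
\]
and start at $v_1$.

Any $m+1$ vertices include two of $v_1,\dots,v_{q+1},v^*$. These points have mutual distances at most $\sqrt2$, since $\|v_i-v^*\|^2=1-c+\omega^2<1$ for $i\le q+1$. Hence $\sigma_m\le1$. The vectors $v_1,\dots,v_{m+1}$ are orthogonal and have norm at least one, so $\sigma_m=1$.

For all $i$, we have $\ip{\nabla f(v^*)}{v_i-v^*}=\xi-\omega^2>0$. So $v^*$ is the minimizer and strict complementarity holds. For $\cC^*=\{v^*\}$, we get $\omega_*=\dist(v^*,F)=\omega$ and $\kappa_m=\kappa$.

Let $y$ be a convex combination of at most $k$ of the $v_i$, and let $v_j$ be a vertex that it omits. Then
\[
\ip{\nabla f(y)}{v_j}=0<c-\xi=\ip{\nabla f(y)}{v^*},
\]
so the \lmo{} does not return $v^*$. By induction, a $k$-vertex method never learns $v^*$, and its iterates lie in $F$. For $x\in F$,
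\[
h(x)=\tfrac12(\|x\|^2-c)+\xi-\tfrac12\omega^2\ge\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:every}]
We may assume $\sigma_m>0$. Let $U$ attain $\sigma_m$. The map $\alpha\mapsto V\alpha$ is an affine bijection from $A=\{\alpha\in\R^U\mid\sum_v\alpha_v=1\}$ onto $\aff(U)$, and it multiplies distances by at least $\sigma_m$. Put $i=j-1$. From $(m+1)^j\le|\cV|^j\le2^m$ we get $m^i\le2^m$ and $i\le m/2$.

For each of the at most $2^m$ sets $W$ of $j$ vertices, project $\aff(W)$ orthogonally onto $\aff(U)$. Let $A_W\subseteq A$ be an $i$-dimensional affine subspace containing the preimage of this projection. Then
\[
\dist(V\alpha,\aff(W))\ge\sigma_m\dist(\alpha,A_W)\qquad\text{for all }\alpha\in A .
\]
It suffices to find a point $\alpha$ of the probability simplex $\Delta_U\subseteq A$ at distance at least $\rho=1/(200\sqrt m)$ from every $A_W$, and to take $p=V\alpha$.

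The simplex $\Delta_U$ has $m$-dimensional volume at least $1/m!\ge m^{-m}$ and lies in a ball of radius one. Its points within distance $\rho$ of $A_W$ therefore lie in the product of an $i$-dimensional ball of radius one and an $(m-i)$-dimensional ball of radius $\rho$. The unit ball in dimension $l\ge1$ has volume at most $\min\{2^l,(2\pi\mathrm e/l)^{l/2}\}$, and $2\pi\mathrm e/(m-i)\le36/m$. So these products have total volume at most
\[
2^m\,2^i\Big(\frac{6\rho}{\sqrt m}\Big)^{m-i}=2^m\,2^i\,m^i\,(0.03)^{m-i}\,m^{-m}\le(32\cdot0.03)^{m/2}\,m^{-m}<m^{-m}.
\]
They do not cover $\Delta_U$.
\end{proof}

\end{document}
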